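# A scalar proof of opinion concentration for the Friedkin–Johnsen model over random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the concentration theorem of Wang, Xing and Johansson for the Friedkin–Johnsen (FJ) model. The network is undirected with independent links, one community has a common stubbornness in $(0,1)$, and the remaining agents are non-stubborn. Under logarithmic lower bounds on expected degrees, the theorem bounds the distance between the final opinions over the random graph and over the expected graph, for any fixed initial opinion vector. Our proof is self-contained, uses no matrix concentration inequality, and yields a smaller bound with a smaller failure probability. A separate complement shows that one application of the matrix Bernstein inequality makes the theorem uniform in the initial opinions.

## I. Introduction

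In the FJ model [2], an agent repeatedly combines its initial opinion with the average opinion of its neighbors. If only the link probabilities of the network are known, it is natural to predict the outcome by running the model over the expected graph. One then needs to know the error of this prediction.

Xing and Johansson [3] bounded this error for gossip dynamics with totally stubborn agents. Mean-field approximations for FJ-type models are studied in [4] for directed block models, and in [5] for expected final opinions over Erdős–Rényi graphs. The closest work is that of Wang, Xing and Johansson [1], whose main theorem allows partially stubborn and non-stubborn agents to coexist. We know of no other proof of that theorem. The proof in [1] bounds the least eigenvalue of a Laplacian-like matrix by examining the extreme entries of an eigenvector. It then expands a difference of two inverses and applies the matrix Bernstein inequality twice, once with a variance computation over three types of links.

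In this paper, we substitute the final opinions of the expected graph into the equilibrium equation of the random graph. What remains is a single residual vector, linear in the links and of mean zero. Its total variance collapses to a sum over the stubborn agents, and averaging over random signs reduces its tail to a scalar estimate. The eigenvalue bound follows by completing a square.

The contribution is a proof of [1, Theorem 1], with its assumptions and constants unchanged (Theorem 1), through a sharper estimate for a fixed initial opinion vector (Proposition 1). The only probabilistic tools are Markov's and Jensen's inequalities, a union bound, and the moment generating function of a Bernoulli variable. The argument of [1] also controls all initial opinion vectors simultaneously. We recover this extra conclusion in Proposition 2, which is the only place where a matrix inequality is used.

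The general techniques are known. Quadratic-form and electrical descriptions of opinion equilibria appear in [6], [7], and bounding an error by a residual is standard for linear systems. Our tail bound for the residual is, up to constants, a case of Bernstein's inequality in Hilbert space; see Pinelis [8], who also works with the hyperbolic cosine of the norm. Averaging a moment generating function over a random direction is used, with Gaussian directions, in [9]. What we add is the choice of residual, its variance estimate (Lemma 3), and the resulting short route to the theorem.

Section II collects elementary facts and Section III sets up the problem. Section IV contains the proofs, and Section V an example.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. A matrix is stochastic if it is nonnegative and its rows sum to one. Logarithms are natural.

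## II. Preliminaries

### A. Graphs and random graph model

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $\Psi=[\psi_{ij}]\in[0,1]^{n\times n}$ be symmetric with zero diagonal. The *random graph* has a symmetric adjacency matrix $A=[a_{ij}]$ with zero diagonal, whose entries $a_{ij}$, $i<j$, are independent Bernoulli variables with means $\psi_{ij}$. The *expected graph* has weight matrix $\Psi$. The degrees in the two graphs are $d_i=\sum_j a_{ij}$ and $\bar d_i=\sum_j\psi_{ij}$, and $D,\bar D$ are the corresponding diagonal matrices.

### B. FJ model

Given a nonnegative weight matrix $W$ with degree matrix $D_W$, and stubbornness values $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ in $[0,1)$, the FJ model is
$$\mathbf x(t+1)=(I-\Theta)D_W^{-1}W\mathbf x(t)+\Theta\mathbf x(0).\tag{1}$$
We include a proof of the following standard fact (see [10]).

**Lemma 1.** *Suppose that all degrees are positive and that every agent with $\theta_i=0$ has a neighbor with $\theta_j>0$. Then $\mathbf x(t)$ converges to $P_W\mathbf x(0)$ for a stochastic matrix $P_W$.*

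*Proof.* The nonnegative matrix $Q=(I-\Theta)D_W^{-1}W$ has row sums $1-\theta_i$. By the hypothesis, all row sums of $Q^2$ are below one. Hence (1) converges, with $P_W=(I-Q)^{-1}\Theta=\sum_{k\ge0}Q^k\Theta\ge0$. Finally, $\Theta\mathbf 1=(I-Q)\mathbf 1$ gives $P_W\mathbf 1=\mathbf 1$. ∎

### C. Scalar inequalities

For independent Bernoulli variables $X_k$ with means $p_k$, and real numbers $b_k$,
$$\mathbb E\,e^{\sum_k b_kX_k}=\prod_k\big(1+p_k(e^{b_k}-1)\big)\le\exp\sum_k p_k(e^{b_k}-1).\tag{2}$$
Take $b_k=-1/2$ and note that $1-e^{-1/2}\ge3/8$. Markov's inequality then gives the usual Chernoff bound: if $\sum_kp_k\ge\delta$, then
$$\mathbb P\Big(\sum_kX_k\le\delta/2\Big)\le e^{\delta/4-3\delta/8}=e^{-\delta/8}.\tag{3}$$

Next, let $\boldsymbol\xi$ be uniform on $\{-1,1\}^n$ and fix $\mathbf v\in\mathbb R^n$. The odd moments of $\boldsymbol\xi^\top\mathbf v$ vanish, and its second moment is $\|\mathbf v\|^2$. By Jensen's inequality its $2k$-th moment is at least $\|\mathbf v\|^{2k}$. Summing the exponential series gives
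$$\cosh\|\mathbf v\|\le\mathbb E_{\boldsymbol\xi}\,e^{\boldsymbol\xi^\top\mathbf v}.\tag{4}$$

## III. Problem formulation

Split $\mathcal V$ into a nonempty set $\mathcal V_s$ of $n_s$ agents with $\theta_i=\theta\in(0,1)$ and a set $\mathcal V_r$ of $n_r$ agents with $\theta_i=0$. As in [1], put
$$\delta^s=\min_{i\in\mathcal V_s}\bar d_i,\qquad \delta^{rs}=\min_{j\in\mathcal V_r}\sum_{i\in\mathcal V_s}\psi_{ij},\qquad \Delta^s=\max_{i\in\mathcal V_s}\bar d_i,\qquad \Delta=\max_{i\in\mathcal V}\bar d_i,$$
with $\delta^{rs}=\infty$ if $\mathcal V_r$ is empty. We assume $\delta^s,\delta^{rs}>0$ throughout and abbreviate
$$\kappa=\frac1{\delta^{rs}}+\frac{1-\theta}{\delta^s},\qquad \sigma=n_se^{-\delta^s/8}+n_re^{-\delta^{rs}/8}.$$

**Assumption 1.** There are constants $c_1,c_2>8$ with $\delta^{rs}\ge c_1\log n$ and $\delta^s\ge c_2\log n$.

The theorem in [1] has two further hypotheses: $\Delta^s\ge\log n$, and every non-stubborn agent links to some stubborn agent with positive probability. Both follow from Assumption 1.

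Starting from the same deterministic vector $\mathbf x(0)$, let $\mathbf x(\infty)=P\mathbf x(0)$ and $\bar{\mathbf x}(\infty)=\bar P\mathbf x(0)$ be the limits of (1) for $W=A$ and $W=\Psi$, respectively. The second limit exists by Lemma 1. Realizations for which the first is undefined count as failures in all probability bounds below.

**Problem.** Bound $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|$ with high probability, using only the inequalities of Section II-C.

## IV. Main results

Define the symmetric matrix
$$M=(I-\Theta)^{-1}D-A.$$
We first bound its least eigenvalue, and then the norm of $M(\mathbf x(\infty)-\bar{\mathbf x}(\infty))$.

### A. Lower bound for $\lambda_{\min}(M)$

Let $\mathcal H$ be the event that every stubborn agent has at least $\delta^s/2$ neighbors and every non-stubborn agent has at least $\delta^{rs}/2$ stubborn neighbors. By (3) and a union bound, $\mathbb P(\mathcal H)\ge1-\sigma$. On $\mathcal H$, Lemma 1 applies to $W=A$.

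The next bound is the one obtained in [1, Lemmas 4–6]; only the proof differs.

**Lemma 2.** *On $\mathcal H$, we have $\lambda_{\min}(M)\ge\theta/(2\kappa)$.*

*Proof.* For every $\mathbf v\in\mathbb R^n$,
$$\mathbf v^\top M\mathbf v=\frac{\theta}{1-\theta}\sum_{i\in\mathcal V_s}d_iv_i^2+\sum_{i<j}a_{ij}(v_i-v_j)^2\ \ge\ \frac{\theta\delta^s}{2(1-\theta)}\sum_{i\in\mathcal V_s}v_i^2.$$
Alternatively, keep only the links between the two communities, both in $d_i$ and in the second sum. Since
$$\frac{\theta}{1-\theta}v_i^2+(v_i-v_j)^2=\theta v_j^2+\frac{\big(v_i-(1-\theta)v_j\big)^2}{1-\theta},$$
this gives
$$\mathbf v^\top M\mathbf v\ge\theta\sum_{j\in\mathcal V_r}\sum_{i\in\mathcal V_s}a_{ij}v_j^2\ge\frac{\theta\delta^{rs}}2\sum_{j\in\mathcal V_r}v_j^2.$$
Together the two bounds yield $\|\mathbf v\|^2\le(2\kappa/\theta)\,\mathbf v^\top M\mathbf v$. If $\mathcal V_r$ is empty, the first bound suffices. ∎

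### B. Probability bound for $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|$

Write $\mathbf u=\bar{\mathbf x}(\infty)$, and let $\mathbf y=\bar D^{-1}\Psi\mathbf u$ be the vector of its neighborhood averages in the expected graph. Both are deterministic, and
$$\mathbf u=(I-\Theta)\mathbf y+\Theta\mathbf x(0).\tag{5}$$
Define the *residual* $\mathbf z=A\mathbf u-D\mathbf y$, that is,
$$z_i=\sum_ja_{ij}g_{ij},\qquad g_{ij}=u_j-y_i.$$
On $\mathcal H$, subtract (5) from $\mathbf x(\infty)=(I-\Theta)D^{-1}A\mathbf x(\infty)+\Theta\mathbf x(0)$ and multiply by $(I-\Theta)^{-1}D$. The result is $(I-\Theta)^{-1}D(\mathbf x(\infty)-\mathbf u)=A\mathbf x(\infty)-D\mathbf y$, or
$$M\big(\mathbf x(\infty)-\bar{\mathbf x}(\infty)\big)=\mathbf z.\tag{6}$$

**Lemma 3.** *If $\|\mathbf x(0)\|=1$, then for all $i,j$,*
$$\sum_k\psi_{ik}g_{ik}=0,\qquad |g_{ij}|\le2,\qquad\text{and}\qquad \sum_{k,l}\psi_{kl}g_{kl}^2\le\Delta^s.$$

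*Proof.* The first identity is the definition of $y_i$. By Lemma 1, $u_j$ and $y_i$ are convex combinations of entries of $\mathbf x(0)$, so they lie in $[-1,1]$.

For the last claim, (5) and convexity give $u_k^2\le y_k^2+\theta_kx_k(0)^2$. Expanding the square and using the symmetry of $\Psi$,
$$\sum_{k,l}\psi_{kl}(u_l-y_k)^2=\sum_k\bar d_k(u_k^2-y_k^2)\le\theta\sum_{k\in\mathcal V_s}\bar d_kx_k(0)^2\le\Delta^s.\qquad∎$$

**Proposition 1.** *Suppose $\delta^s,\delta^{rs}>0$. For every fixed $\mathbf x(0)$ and every $0<\tau\le\Delta^s/4$,*
$$\mathbb P\Big(\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\le\frac{4\kappa}{\theta}\sqrt{\Delta^s\tau}\,\|\mathbf x(0)\|\Big)\ge1-\sigma-2e^{-\tau/2}.$$

*Proof.* By linearity we may take $\|\mathbf x(0)\|=1$. Let $\beta=\frac12\sqrt{\tau/\Delta^s}\le\frac14$ and fix $\boldsymbol\xi\in\{-1,1\}^n$. Then
$$\beta\,\boldsymbol\xi^\top\mathbf z=\sum_{i<j}b_{ij}a_{ij},\qquad b_{ij}=\beta(\xi_ig_{ij}+\xi_jg_{ji}).$$
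Using $b_{ij}^2\le2\beta^2(g_{ij}^2+g_{ji}^2)$, the three parts of Lemma 3 give
$$\sum_{i<j}\psi_{ij}b_{ij}=0,\qquad|b_{ij}|\le1,\qquad\sum_{i<j}\psi_{ij}b_{ij}^2\le2\beta^2\Delta^s=\frac\tau2.$$
Since $e^b-1\le b+b^2$ for $|b|\le1$, inequality (2) yields $\mathbb E\,e^{\beta\boldsymbol\xi^\top\mathbf z}\le e^{\tau/2}$. Averaging over $\boldsymbol\xi$ and applying (4), we get $\mathbb E\cosh(\beta\|\mathbf z\|)\le e^{\tau/2}$. By Markov's inequality,
$$\mathbb P\big(\|\mathbf z\|>2\sqrt{\Delta^s\tau}\big)=\mathbb P(\beta\|\mathbf z\|>\tau)\le\frac{e^{\tau/2}}{\cosh\tau}\le2e^{-\tau/2}.$$
On $\mathcal H$, (6) and Lemma 2 give $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\le(2\kappa/\theta)\|\mathbf z\|$. A union bound finishes the proof. ∎

**Theorem 1** (Wang, Xing and Johansson [1, Theorem 1]). *Under Assumption 1, for every fixed $\mathbf x(0)$,*
$$\mathbb P\big(\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\le\epsilon_n\|\mathbf x(0)\|\big)>1-\eta_n,$$
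*where*
$$\epsilon_n=\frac{6\kappa}{1-\theta}\sqrt{\Delta^s\log n}+\frac{4(2-\theta)}{\theta(1-\theta)^2}\,\kappa^2\Delta^s\sqrt{\Delta\log n},$$
$$\eta_n=\sigma+2n_sn^{-3/2}+2n^{-1/5}=O(n^{-q}),\qquad q=\min\Big\{\frac{c_1}8-1,\ \frac{c_2}8-1,\ \frac15\Big\}.$$

*Proof.* Assumption 1 permits $\tau=\log n$ in Proposition 1. The failure probability is then at most $\sigma+2n^{-1/2}<\eta_n$. Since $\kappa\Delta^s\ge1-\theta$ and $2-\theta\ge2(1-\theta)$, the second term of $\epsilon_n$ alone gives
$$\epsilon_n\ge\frac{8\kappa}\theta\sqrt{\Delta\log n},\tag{7}$$
which exceeds the coefficient $(4\kappa/\theta)\sqrt{\Delta^s\log n}$ in Proposition 1. Finally, $\sigma\le n^{1-c_1/8}+n^{1-c_2/8}$ and $n_s\le n$, so $\eta_n=O(n^{-q})$. ∎

**Remark 1.** Proposition 1 does not involve the link probabilities inside $\mathcal V_r$. Its bound also stays finite as $\theta\to1$, whereas $\epsilon_n$ diverges when $\mathcal V_r$ is nonempty.

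**Remark 2.** Suppose that all agents are stubborn and Assumption 1 holds. Then $\kappa=(1-\theta)/\delta^s$, and Proposition 1 with $\tau=\log n$ has the coefficient
$$\frac{4(1-\theta)}{\theta}\cdot\frac{\sqrt{\Delta\log n}}{\delta^s}.$$
This is smaller than the term $4(2-\theta)\Delta\sqrt{\Delta\log n}/(\theta(\delta^s)^2)$ in the bound of [1, Theorem 2], so that theorem follows as well. The coefficient also tends to zero as $\theta\to1$, a property that [1] notes its own bound lacks.

### C. Probability bound for $\|P-\bar P\|$

The proof of Theorem 1 is complete at this point. The same residual also gives a bound valid for all $\mathbf x(0)$ on a single event, which is the form used in the examples of [1].

For this complement we quote the matrix Bernstein inequality [11, Theorem 1.6]. Let $Z_k$ be finitely many independent, zero-mean, real $n\times n$ matrices with $\|Z_k\|\le U$. Suppose that $\sum_k\mathbb EZ_kZ_k^\top$ and $\sum_k\mathbb EZ_k^\top Z_k$ both have norm at most $\nu$. Then, for $a>0$,
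$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge a\Big)\le2n\exp\Big(\frac{-a^2/2}{\nu+Ua/3}\Big).\tag{8}$$

**Proposition 2.** *Under Assumption 1,*
$$\mathbb P\Big(\|P-\bar P\|\le\frac{8\kappa}\theta\sqrt{\Delta\log n}\Big)\ge1-\sigma-2n^{-3/5}.$$
*In particular, by (7), $\mathbb P(\|P-\bar P\|\le\epsilon_n)>1-\eta_n$.*

*Proof.* We have $g_{ij}=\mathbf h_{ij}^\top\mathbf x(0)$, where $\mathbf h_{ij}^\top$ is row $j$ of $\bar P$ minus row $i$ of $\bar D^{-1}\Psi\bar P$. Both rows are probability vectors, so $\|\mathbf h_{ij}\|^2\le2$. Put $V_{ij}=\mathbf e_i\mathbf h_{ij}^\top+\mathbf e_j\mathbf h_{ji}^\top$ for $i<j$. By (6) and the first part of Lemma 3, on $\mathcal H$,
$$M(P-\bar P)=R:=\sum_{i<j}(a_{ij}-\psi_{ij})V_{ij}.$$

The Frobenius norm of $V_{ij}$ is at most $2$, and only its rows $i$ and $j$ can be nonzero. Hence $V_{ij}V_{ij}^\top\preceq4(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top)$, and
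$$\sum_{i<j}\psi_{ij}V_{ij}V_{ij}^\top\preceq4\Delta I,\qquad\sum_{i<j}\psi_{ij}V_{ij}^\top V_{ij}\preceq\Delta^sI.$$
The second inequality is the last part of Lemma 3, applied to every unit vector $\mathbf x(0)$.

As $\operatorname{Var}a_{ij}\le\psi_{ij}$, (8) applies to $R$ with $U=2$ and $\nu=4\Delta$. Take $a=4\sqrt{\Delta\log n}$. Assumption 1 gives $a\le\sqrt2\,\Delta$, so $\nu+Ua/3\le5\Delta$ and $\mathbb P(\|R\|\ge a)\le2n^{-3/5}$. Lemma 2 and a union bound complete the proof. ∎

## V. Example

Consider the stochastic block model with communities $\mathcal V_s$ and $\mathcal V_r$. Fix $\theta$ and the three positive link probabilities, and let $n\to\infty$.

If $n_s/n$ tends to a limit in $(0,1)$, then $\kappa=O(1/n)$ and $\sigma$ is exponentially small. For fixed $\tau$ and each given $\mathbf x(0)$, Proposition 1 bounds the opinion distance by $O(\sqrt{\tau/n})\|\mathbf x(0)\|$ with probability at least $1-2e^{-\tau/2}-o(1)$. At a fixed confidence level, no logarithmic factor is needed.

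If instead $n_s$ has order $n^\alpha$ with $0<\alpha<1$, then $\kappa$ has order $n^{-\alpha}$, while $\Delta^s$ and $\Delta$ have order $n$. The coefficient $\epsilon_n$ has order $n^{3/2-2\alpha}\sqrt{\log n}$ and tends to zero only for $\alpha>3/4$. The coefficients in Proposition 1 (with $\tau=\log n$) and Proposition 2 have order $n^{1/2-\alpha}\sqrt{\log n}$ and tend to zero for all $\alpha>1/2$.

## VI. Conclusion

The concentration theorem of [1] follows from a completed square, a variance identity and a scalar exponential moment. The proof estimates one residual vector in place of several random matrices, and it gives a smaller bound. Matrix concentration was used only in the complement that treats all initial opinions at once.
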